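# Cauchy and Yuan Stepsizes on Quadratics: Polynomial Complexity by Random Repetition, and the Cost of Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan's stepsize makes the steepest descent method monotone and finitely terminating on two-dimensional convex quadratics. We ask how much of this can be kept in higher dimensions without enlarging the formula. First we give a parameter-free method that picks either the Cauchy or the Yuan stepsize and repeats it a random number of times. Consider any strictly convex quadratic with $n\ge2$ distinct eigenvalues and condition number $\kappa$. In exact arithmetic and from every starting point, the method reduces the gradient by a factor $\varepsilon$ in $O(n^6\ln^3(n\ln(3\kappa/\varepsilon)))$ expected iterations. It is not monotone. We then show that monotonicity has an exponential cost when the stepsizes are reciprocals of Ritz values of order at most $p$. This class contains the Cauchy, Barzilai–Borwein, Yuan and limited memory stepsizes. For $n>p+16$ there are $n$-dimensional problems, with very large condition numbers, on which every monotone choice of such stepsizes needs more than $2^{n/(32p)}$ iterations, while cyclic steepest descent needs $O(pn^2)$.

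*Mathematics subject classification:* 65K05, 65F10, 90C20.
*Key words:* Steepest descent, Yuan stepsize, Ritz values, Monotonicity, Complexity.

## 1. Introduction

Consider the minimization of

$$f(x)=c^Tx+\tfrac12x^THx, \tag{1.1}$$

where $H$ is symmetric positive definite with distinct eigenvalues $\lambda_1<\dots<\lambda_n$, $n\ge2$, and $\kappa=\lambda_n/\lambda_1$. The steepest descent method is

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.2}$$

With the Cauchy stepsize $\alpha_k^*=g_k^Tg_k/g_k^THg_k$, which is the exact line search, the number of iterations can be proportional to $\kappa$ even for $n=2$ (Akaike, 1959). Barzilai and Borwein (1988) found much faster stepsizes, but these do not decrease $f$ at every iteration.

Yuan (2006) asked for stepsize formulae that are both fast and monotone. Let $\bar g$ and $\bar\alpha^*$ be the gradient and the Cauchy stepsize at $x_k-\alpha_k^*g_k$. His formula is

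$$\alpha_k^Y=\frac{2}{\sqrt{(1/\alpha_k^*-1/\bar\alpha^*)^2+4\|\bar g\|^2/\|\alpha_k^*g_k\|^2}+1/\alpha_k^*+1/\bar\alpha^*}. \tag{1.3}$$

One such step between two exact line searches solves any two-dimensional problem, however large $\kappa$ is. Later developments include Dai and Yuan (2005), De Asmundis et al. (2014), and the three-dimensional formula of Xie et al. (2026). The number $1/\alpha_k^Y$ is a Ritz value of $H$, like the reciprocal stepsizes of Fletcher (2012).

Ritz values of order $n$, used in decreasing order, give monotone termination in $n$ steps. The Cauchy and Yuan formulae cannot give termination in general, even for $n=3$. For rational data they involve only square roots, whereas some $1/\alpha_k$ would have to be an eigenvalue. The natural substitute for termination is a bound that is polynomial in $n$ and almost independent of $\kappa$ and the tolerance.

The closest results for fixed formulae are asymptotic. They concern cyclic steepest descent (CSD), which uses each Cauchy stepsize $m$ times (Friedlander et al., 1999). From a simplified model, Dai and Fletcher (2005) predicted superlinear convergence when $2m>n$. Under this condition Gu (2026) proved doubly exponential convergence for almost every starting point. Li and Wang (2026) showed that exceptional starting points exist. We know of no earlier bound polynomial in $n$ and $\ln\kappa$ for a method using Ritz values of fixed order.

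In Section 2 we obtain a bound that is polynomial in $n$ and $\ln\ln(3\kappa/\varepsilon)$, for every spectrum and every starting point. The method is randomized and nonmonotone, and it uses only $\alpha^*$ and $\alpha^Y$. In Section 3 we show that monotone methods built from Ritz values of fixed order can be exponentially slower than nonmonotone ones, however the values are selected and reused. In this sense Yuan's question has a negative answer within the class to which his formula belongs. Section 4 discusses the scope of the results. Exact arithmetic is assumed throughout.

## 2. A Stepsize Rule with Polynomial Complexity

Let $w_{k,i}$ be the squared norm of the projection of $g_k$ on the eigenspace of $\lambda_i$. We call these numbers *weights*. They satisfy

$$w_{k+1,i}=(1-\alpha_k\lambda_i)^2w_{k,i}. \tag{2.1}$$

Fix a nonzero gradient $g$ that is not an eigenvector, drop the index $k$, and put $a=1/\alpha^*$ and $\theta=1/\alpha^Y$. With $\|g\|=1$ and $d_i=\lambda_i-a$, we have $\sum w_id_i=0$. Define

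$$b^2=\sum w_id_i^2,\qquad \mu=b^{-2}\sum w_id_i^3 .$$

The compression of $H-aI$ to $\mathrm{span}\{g,Hg\}$ is $\begin{pmatrix}0&b\\ b&\mu\end{pmatrix}$, and (1.3) says that $\theta-a$ is its larger eigenvalue. Thus $a,\theta\in[\lambda_1,\lambda_n]$, and $\theta-a$ is the positive root of

$$\sigma^2-\mu\sigma-b^2=0. \tag{2.2}$$

As in Dai and Fletcher (2005), we follow the *gaps* $\xi=\ln(w_i/w_l)$. If the stepsize $1/z$ is used $M$ times, a gap changes as follows:

$$\xi\ \longmapsto\ \xi+M\delta,\qquad \delta=2\ln\frac{|\lambda_i-z|}{|\lambda_l-z|}. \tag{2.3}$$

The Cauchy stepsize may leave every gap unchanged, for example when there are two equal weights. Our first observation is that one of the two stepsizes always changes some gap substantially.

**Lemma 2.1.** *If $g\ne0$ is not an eigenvector, there are $z\in\{a,\theta\}$ and indices $i\ne l$ with $w_i\ge\|g\|^2/(4n^2)$ and $w_l>0$ such that*

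$$|\lambda_i-z|\le|\lambda_l-z|\exp\Big(-\frac{\max\{1,|\ln(w_i/w_l)|\}}{200n^2}\Big). \tag{2.4}$$

*Proof.* Let $\|g\|=1$, let $w_h\ge1/n$ be the largest weight, and put $d=|d_h|$. Suppose that some $l\ne h$ with $w_l>0$ satisfies $w_l|d_l|^{n+2}\ge w_h(2d)^{n+2}$. Then $d\le\frac12|d_l|(w_l/w_h)^{1/(n+2)}$, and (2.4) holds with $z=a$ and $i=h$.

Otherwise $d>0$ and

$$w_l|d_l|^{n+2}\le w_h(2d)^{n+2}\quad\text{for all } l. \tag{2.5}$$

We have $b^2\ge w_hd^2\ge d^2/n$. By Jensen's inequality,

$$\max\{b,|\mu|\}\le b^{-2}\sum w_l|d_l|^3\le\Big(b^{-2}\sum w_l|d_l|^{n+2}\Big)^{1/n}\le2d(4n)^{1/n}\le6d .$$

Both roots of (2.2) therefore have modulus at most $12d$. Their product is $-b^2$, so

$$d/(12n)\le\theta-a\le12d .$$

Since $\sum w_ld_l=0$, some $d_l$ has the sign opposite to $d_h$ and satisfies $w_l|d_l|\ge w_hd/n$. By (2.5), $|d_l|\le2d(2n)^{1/(n+1)}\le4d$. Hence $w_l\ge w_h/(4n)\ge1/(4n^2)$.

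The distances from a number $z$ to $\lambda_h$ and to $\lambda_l$ differ by $\min\{|2z-\lambda_h-\lambda_l|,\,|\lambda_h-\lambda_l|\}$. For at least one $z\in\{a,\theta\}$, this is at least $\min\{\theta-a,d\}\ge d/(12n)$. Both distances are at most $16d$, so the smaller is at most $e^{-1/(192n)}$ times the larger. Finally, $\max\{1,\ln(w_h/w_l)\}\le\ln4n\le1.04n$. So (2.4) holds for this pair, with $i$ the index whose eigenvalue is nearer to $z$. ∎

While one gap grows, others may shrink. We therefore choose the distribution of $M$ so that no value of $\delta$ can shrink a gap much on average. For $U$ uniform on $(0,1)$ and an integer $j\ge2$, define

$$M_j=\min\{\lceil j/U^2\rceil,\ j^3\}. \tag{2.6}$$

Then $j\le M_j\le j^3$ and $\mathbb EM_j\le2j^2$. Put $\psi(\xi)=\ln\max\{1,|\xi|\}$. The logarithmic integral below is related to the equalization property of random stepsizes in Altschuler and Parrilo (2024). Here it is applied to cycle lengths.

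**Lemma 2.2.** *For all real $\xi,\delta$ and all $\Psi\ge\psi(\xi)+3\ln j+3$,*

$$\mathbb E\min\{\psi(\xi+M_j\delta),\Psi\}\ge\psi(\xi)-2\Psi/j. \tag{2.7}$$

*Proof.* This is clear if $|\xi|\le1$ or $|\delta|\ge|\xi|$. Otherwise let $h(t)=\psi(\xi+t\delta)$ for $t\ge0$, and let $X=j/U^2$. Since $h(t)\le h(0)+\ln(1+t)$, we have $h(M_j)\le\Psi$.

First, $\mathbb Eh(X)\ge h(0)$. This is obvious if $\delta/\xi\ge0$. If $j\delta/\xi=-s^2$, then

$$\mathbb Eh(X)-h(0)\ge\int_0^1\ln\Big|1-\frac{s^2}{u^2}\Big|\,du=\int_{-1}^1\ln|u-s|\,du-\int_{-1}^1\ln|u|\,du\ge0 .$$

Next we round $X$. The function $h$ is nonnegative, and it is first nonincreasing and then nondecreasing. Its total decrease is therefore at most $h(0)$. The density of $X$ is at most $1/(2j)$, so $\mathbb E[h(X)-h(\lceil X\rceil)]\le h(0)/(2j)$.

Finally we truncate. The event $X>j^3$ has probability $1/j$. On it, $h(\lceil X\rceil)\le h(0)+\ln2X$, and $\ln X$ has conditional mean $3\ln j+2$. Hence $\mathbb E[h(\lceil X\rceil)-h(M_j)]\le\Psi/j$. The three estimates give (2.7). ∎

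The two lemmas suggest the following method.

**Algorithm 2.1.** *(Randomly repeated Cauchy and Yuan stepsizes)*

*Step 0.* Given $x_1$, set $k=1$ and $j=2$.

*Step 1.* If $g_k=0$, stop. Compute $\alpha_k^*$. If $\bar g=0$, take the Cauchy step and stop. Otherwise compute $\alpha_k^Y$ by (1.3).

*Step 2.* Let $\alpha$ be $\alpha_k^*$ or $\alpha_k^Y$, each with probability $1/2$. Independently, draw $M_j$ by (2.6).

*Step 3.* Starting at $x_k$, take $M_j$ steps (1.2) with stepsize $\alpha$.

*Step 4.* Set $k:=k+M_j$ and $j:=j+1$, and go to Step 1.

The method stores a fixed number of vectors and scalars. It is not given $n$, $\kappa$ or a tolerance.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Apply Algorithm 2.1 to any problem (1.1) from any starting point. For $0<\varepsilon<1$, let $N_\varepsilon$ be the number of steps until $\|g_k\|\le\varepsilon\|g_1\|$ first holds. Then*

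$$\mathbb EN_\varepsilon\le C\,n^6\,\ln^3\!\big(n\ln(3\kappa/\varepsilon)\big). \tag{2.8}$$

*Proof.* Let $\|g_1\|=1$. Call a cycle *needed* if the tolerance has not yet been met when it starts. For an integer $J$, put

$$D=32J^4\ln(3\kappa/\varepsilon),\qquad\Psi=7\ln J+\ln\ln(3\kappa/\varepsilon)+10 .$$

There is an integer $J_0=O(n^2\ln(n\ln(3\kappa/\varepsilon)))$ such that

$$J\ge64n^2\Psi\quad\text{for all }J\ge J_0 . \tag{2.9}$$

Fix $J\ge J_0$ and condition on the history before cycle $J$. We study the cycles $J,\dots,2J-1$.

At most $16J^4$ steps precede cycle $2J$, and each multiplies a weight by at most $\kappa^2$. The product of all these factors $\kappa^2$ is less than $e^D$. Say that an index is *retired* once its weight is below $e^{-3D}$ at the start of a cycle numbered at least $J$. Until then it is *active*. Up to the start of cycle $2J$, retired weights stay below $e^{-2D}$. At the start of each cycle in this range, active weights lie in $[e^{-3D},e^D]$.

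Give the pair $\{i,l\}$ the score $\psi(\ln(w_i/w_l))$ if both indices are active, and the score $\Psi$ otherwise. The score of an active pair is at most $\ln4D\le\Psi-3\ln2J-3$. Let $\Phi$ be the sum of all scores plus the number of retired indices. Then $0\le\Phi\le n^2\Psi$.

Consider a needed cycle and condition on its stepsize $1/z$. If $z$ is an eigenvalue, the corresponding index retires, which lowers no score. To every other active pair we apply (2.3) and Lemma 2.2. Thus each score decreases by at most $2\Psi/J$ in expectation.

If the gradient is an eigenvector, all indices retire and $\Phi$ increases by at least 1. Otherwise, with probability at least $1/2$, $z$ is the value given by Lemma 2.1. Let $i,l$ be the indices in that lemma. Since $w_i\ge\varepsilon^2/(4n^2)\ge e^{-D}$, the index $i$ is active. Also $M_j\ge J\ge400n^2$. There are two cases.

* *The index $l$ is active.* If $i$ or $l$ retires, the score of the pair rises by at least 1. If neither does, (2.4) gives $|M_j\delta|\ge4\max\{1,|\xi|\}$. Then $|\xi+M_j\delta|\ge3\max\{1,|\xi|\}$, and the score again rises by at least 1.
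* *The index $l$ is retired.* Then $w_i/w_l\ge e^D$, and (2.4) gives $|1-\lambda_i/z|\le\kappa e^{-D/(200n^2)}$. After the cycle, $w_i<e^De^{-4D}$, so $i$ retires.

Each needed cycle therefore increases $\Phi$ by at least $\frac12-n^2\Psi/J\ge\frac14$ in conditional expectation. Hence the expected number of needed cycles among these $J$ cycles is at most $4n^2\Psi$. By (2.9), the conditional probability that cycle $2J$ is needed is at most $1/16$.

It follows that cycle $2^sJ_0$ is needed with probability at most $16^{-s}$. Since $M_j$ is independent of whether cycle $j$ is needed,

$$\mathbb EN_\varepsilon\le\sum_j2j^2\,\mathbb P(\text{cycle } j\text{ is needed})\le2\sum_{s\ge0}(2^{s+1}J_0)^3\,16^{-s}=32J_0^3 .\qquad∎$$

**Corollary 2.1.** *Let $0<\gamma<1/3$. For every problem (1.1) and every starting point, with probability one, Algorithm 2.1 either terminates or satisfies $\|g_k\|\le\exp(-\exp k^\gamma)$ for all large $k$.*

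*Proof.* Take $\gamma<\gamma'<1/3$ and $\varepsilon_s=\exp(-\exp2^{\gamma's})$. By (2.8), Markov's inequality and the Borel–Cantelli lemma, almost surely $N_{\varepsilon_s}\le2^s$ for all large $s$. Then $\|g_k\|\le\kappa^k\varepsilon_s\|g_1\|$ for $2^s<k\le2^{s+1}$, which gives the claim. ∎

## 3. The Cost of Monotonicity

Given a gradient with weights $w_i$, choose $s\in\{0,1\}$ and put $u_i=\lambda_i^sw_i$. Let $q\ge1$ be at most the number of nonzero weights. Let $\pi$ be the monic polynomial of degree $q$ such that $\sum u_i\pi(\lambda_i)v(\lambda_i)=0$ for all polynomials $v$ of lower degree. Its zeros are simple and lie in $[\lambda_1,\lambda_n]$. We call them *Ritz values of order $q$*. For $s=1$ they are the harmonic Ritz values.

By Heine's formula (Szegő, 1975, §2.2), $\pi$ is a positive multiple of

$$P(z)=\sum_{|S|=q}P_S(z),\qquad P_S(z)=c_S\prod_{i\in S}(z-\lambda_i),\qquad c_S=\prod_{i\in S}u_i\prod_{i,h\in S,\ i<h}(\lambda_i-\lambda_h)^2, \tag{3.1}$$

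where $S$ ranges over subsets of $\{1,\dots,n\}$.

A *Ritz sequence of order $p$* is a sequence (1.2) in which each $1/\alpha_k$ is a Ritz value, of order at most $p$, of one of $g_1,\dots,g_k$. The choices are arbitrary and may use full knowledge of the problem. Examples are:

* CSD and both Barzilai–Borwein methods, started with a Cauchy step ($p=1$);
* both versions of Yuan's method, and the SDC method of De Asmundis et al. ($p=2$);
* Fletcher's method with memory $p$, started with Ritz values.

We call the sequence *undelayed* if its steps split into consecutive cycles, each of which uses only zeros of a single polynomial $\pi$ formed from the first gradient of that cycle. CSD and Algorithm 2.1 are undelayed.

We now construct the test problems. Let

$$A=p+16,\qquad n>A,\qquad T=\lfloor2^{n/(32p)}\rfloor,\qquad K\ge\max\{16T^2,25p\}.$$

Put $t_i=i$ for $i\le A$ and $t_i=2t_{i-1}$ for $i>A$. For $\beta\in[0,\frac12]^n$, take

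$$H=\mathrm{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_i=K^{t_i},\qquad w_{1,i}=K^{\beta_i-2t_i},\qquad\varepsilon=K^{-A}. \tag{3.2}$$

Call a Ritz sequence of order $p$ *successful* if it has at most $T$ steps, ends with $\|g\|\le\varepsilon\|g_1\|$, and satisfies

$$f(x_k)\le f(x_1)\quad\text{for all its iterates}. \tag{3.3}$$

Condition (3.3) is weaker than monotonicity. We will choose $K$ and $\beta$ so that no successful sequence exists.

Suppose that one does. We have $\|g_1\|^2<\frac12$ and $f(x_k)-\min f=\frac12\sum_iw_{k,i}/\lambda_i$. So (3.3) gives

$$w_{k,i}\le\lambda_i\quad\text{for all } k, i. \tag{3.4}$$

Say that step $k$ *touches* the index $i$ if $K^{-1/2}<\alpha_k\lambda_i\le K^{1/2}$. A step touches at most one index. Any collection of steps that do not touch $i$ multiplies $w_i$ by at least

$$(1-K^{-1/2})^{2T}\ge\tfrac12. \tag{3.5}$$

The final weights are below $K^{-2A}/2$, so every index $i\le A$ is touched. Let step $\tau$ be the sixteenth step that touches an index $i\le A$. Then for every $k\le\tau$,

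$$w_{k,h}\ge\tfrac12K^{-2A}\quad\text{for at least } p+1\text{ indices } h\le A. \tag{3.6}$$

These remaining components limit the accuracy of all Ritz values, unless the terms in (3.1) nearly cancel. Call a gradient *regular* if

$$|P(\lambda_l)|\ge K^{-1}\sum_S|P_S(\lambda_l)|\quad\text{for all } l\le n,\ s\in\{0,1\},\ q\le p. \tag{3.7}$$

**Lemma 3.1.** *Let a regular gradient satisfy (3.4) and (3.6), and let $\theta$ be one of its Ritz values of order at most $p$. Then for every $l$,*

$$|1-\lambda_l/\theta|\ge\Lambda^{-2p-2},\qquad\text{where }\Lambda=\max\{\lambda_l,K^{2A}\}. \tag{3.8}$$

*Proof.* Put $\delta=2\Lambda^{-2p-2}$ and $W=\sum_S|P_S(\lambda_l)|$. By (3.6), $W>0$. Let $|z-\lambda_l|\le\delta\lambda_l$. Distinct eigenvalues differ by at least half of the larger one. So for $i\ne l$, the ratio $(z-\lambda_i)/(\lambda_l-\lambda_i)$ is within $2\delta$ of 1. For $l\notin S$, this gives

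$$|P_S(z)-P_S(\lambda_l)|\le4p\delta\,|P_S(\lambda_l)| .$$

If $l\in S$, choose an index $h\notin S$ from (3.6), and obtain $S'$ from $S$ by replacing $l$ with $h$. We have $u_l/u_h\le2\Lambda^3$ and $|z-\lambda_l|\le2\delta|\lambda_l-\lambda_h|$. Also $|\lambda_l-\lambda_i|\le\Lambda|\lambda_h-\lambda_i|$ for $i\ne h$. Therefore

$$|P_S(z)|\le2\Lambda^3\cdot\Lambda^{2p-2}\cdot2\delta\,(1+2\delta)^{p-1}|P_{S'}(\lambda_l)|\le\frac{16}{\Lambda}|P_{S'}(\lambda_l)| .$$

Each $S'$ arises from at most $p$ sets $S$. Hence $|P(z)-P(\lambda_l)|\le24pW/\Lambda<W/K$, and $P(z)\ne0$ by (3.7). Thus $|\theta-\lambda_l|>\delta\lambda_l$, which gives $|1-\lambda_l/\theta|\ge\delta/2$. ∎

A step aimed at a small eigenvalue restores components that belong to larger ones. Zhou, Gu and Yuan (2026) call this spectral rebound, and count its cost in idealized models. Lemma 3.1 allows us to count it for the actual iteration.

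**Lemma 3.2.** *In a successful sequence, one of the first $\tau$ steps uses a Ritz value of a gradient that is not regular.*

*Proof.* Suppose not. Let $N_l$ be the number of steps, among the first $\tau$, that touch an index at most $l$. Then $N_A=16$. Fix $l>A$, so that $\lambda_l\ge K^{2A}$ and $\lambda_{l-1}=\lambda_l^{1/2}$.

A step touching an index below $l$ has $\alpha_k\lambda_l-1\ge(\lambda_l/K)^{1/2}-1\ge\lambda_l^{1/4}$. A step touching $l$ obeys (3.8). The other steps are covered by (3.5). With (3.4), we obtain

$$\lambda_l\ge w_{\tau+1,l}\ge\tfrac12\lambda_l^{-2}\,\lambda_l^{N_{l-1}/2}\,\lambda_l^{-(4p+4)(N_l-N_{l-1})}.$$

Hence $(4p+4)(N_l-N_{l-1})\ge N_{l-1}/2-4\ge N_{l-1}/4$, and

$$N_l\ge\Big(1+\frac1{32p}\Big)N_{l-1}\ge2^{1/(32p)}N_{l-1}.$$

Therefore $\tau\ge N_n\ge16\cdot2^{(n-A)/(32p)}>T$, a contradiction. ∎

It remains to exclude cancellation. For general Ritz sequences we let $K\to\infty$ and follow the exponents, in the spirit of the lower bound of Allamigeon et al. (2018) for interior point methods. The key fact is that (2.1) multiplies weights by squares.

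**Theorem 3.1.** *Let $p\ge1$ and $n>p+16$. Choose $\beta\in[0,\frac12]^n$ so that $1,\beta_1,\dots,\beta_n$ are linearly independent over $\mathbb Q$. For all sufficiently large $K$, problem (3.2) has the following properties.*

*(i) Every Ritz sequence of order $p$ satisfying (3.3), and in particular every monotone one, needs more than $2^{n/(32p)}$ steps to reach $\|g_k\|\le\varepsilon\|g_1\|$.*

*(ii) CSD with cycle length $m=(p+16)(n+1)$ reaches this tolerance within $n$ cycles.*

*Proof.* (i) A *plan* lists, for each of at most $T$ steps, the index of the gradient used, the values of $s$ and $q$, and the rank of the chosen zero. There are finitely many plans. By Lemma 3.2, it suffices to show that each plan produces only regular gradients when $K$ is large.

Let $\Gamma=\mathbb Z+\mathbb Z\beta_1+\dots+\mathbb Z\beta_n$. Say that a quantity has *exponent* $\gamma$ if its modulus divided by $K^\gamma$ stays between two positive constants as $K\to\infty$. We prove by induction on $k$ that $w_{k,i}$ has an exponent in $\beta_i+2\Gamma$. This holds for $k=1$.

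Take a gradient with this property, one of its polynomials $P$, and an index $l$. Put

$$\sigma_S=c_S\prod_{i\in S}\max\{\lambda_i,\lambda_l\}.$$

The exponent of $\sigma_S$ lies in $\Gamma$, and its coefficient of $\beta_i$ is odd exactly when $i\in S$. So these exponents are pairwise distinct. This has two consequences.

First, $P_S(\lambda_l)$ vanishes if $l\in S$, and otherwise has the same exponent as $\sigma_S$. One term therefore dominates $P(\lambda_l)$. Thus $P(\lambda_l)$ has an exponent in $\Gamma$, and (3.7) holds for large $K$.

Second, as a polynomial in $y$, $P_S(\lambda_ly)/\sigma_S$ tends to $\pm y^j$ or $\pm y^j(y-1)$ for some $j$. The same is then true of $P(\lambda_ly)/\max_S\sigma_S$. By continuity of zeros, at most one zero of $P$ has exponent $t_l$.

Each coefficient of $P$ is a sum of terms of one sign, so it has an exponent in $\Gamma$. The zeros are positive. Hence the product of the $j$ largest zeros is within a constant factor of the $j$th elementary symmetric function of all the zeros. It follows that each zero $\theta$ has an exponent in $\Gamma$.

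If this exponent differs from $t_l$, then $\theta-\lambda_l$ has an exponent in $\Gamma$. For the one possible remaining zero, the same conclusion follows on dividing $P(\lambda_l)$ by the leading coefficient of $P$ and by the other linear factors. So $(1-\lambda_l/\theta)^2$ has an exponent in $2\Gamma$ for every zero $\theta$. By (2.1), this completes the induction and proves (i).

(ii) All estimates are for $K\to\infty$. The first reciprocal stepsize is $\lambda_1(1+O(K^{-1/2}))$. The first cycle therefore multiplies $w_1$ by $O(K^{-m})$. It leaves $w_l$, for $l\ge2$, with exponent $\beta_l-2t_l+2m(t_l-1)\ge0$. Since $t_l-t_{l-1}\ge\max\{1,t_l/A\}$, we then have

$$w_i/w_l=O(K^{-m(t_l-t_{l-1})})=O(\lambda_l^{-n-1})\quad\text{for } i<l. \tag{3.9}$$

We claim that the next $n-1$ cycles have reciprocal stepsizes $\lambda_l(1+O(\lambda_l^{-n-1}))$, for $l=n,n-1,\dots,2$ in turn. Such a cycle changes the weights of indices below $l$ by factors tending to 1, and multiplies $w_l$ by $O(\lambda_l^{-2m(n+1)})$. Each of the other $n-1$ cycles multiplies $w_l$ by at most $\lambda_l^{2m}$. So $w_l=O(\lambda_l^{-4m})$ from the end of this cycle to the end of cycle $n$.

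When the turn of $l$ comes, the relative distance of the Rayleigh quotient from $\lambda_l$ is at most

$$\sum_{i<l}\frac{w_i}{w_l}+\sum_{h>l}\frac{w_h\lambda_h}{w_l\lambda_l}=O(\lambda_l^{-n-1}).$$

This proves the claim by induction. After $n$ cycles, $\|g\|^2=O(K^{-m})$. Since $\varepsilon^2\|g_1\|^2\ge K^{-2A-2}$ and $m>2A+2$, the tolerance is met. ∎

Theorem 3.1 does not say how large $K$ must be, so it cannot be compared directly with (2.8). For undelayed sequences we can make $K$ explicit. The reason is that a cycle has a constant Jacobian determinant in the variables $y_i=\ln w_i$.

Consider a cycle that uses the zeros $\theta_1(y)<\dots<\theta_q(y)$ with multiplicities $m_1,\dots,m_q\ge0$, where $\sum m_j\le T$. It acts by

$$F(y)=y+v(\theta(y)),\qquad v_i(\theta)=2\sum_jm_j\ln|1-\lambda_i/\theta_j| .$$

This map is smooth on the open set where no $\theta_j(y)$ is an eigenvalue.

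**Lemma 3.3.** *We have $\det F'=\prod_j(1-2m_j)$. Moreover, $\mathrm{vol}\,F^{-1}(B)\le(4nT)^p\,\mathrm{vol}\,B$ for every Borel set $B\subset\mathbb R^n$.*

*Proof.* Regard $\theta$ as a free variable, and define

$$\pi(z)=\prod_j(z-\theta_j),\qquad\pi_j(z)=\frac{\pi(z)}{z-\theta_j},\qquad E_j(y,\theta)=\sum_iu_i\pi(\lambda_i)\pi_j(\lambda_i).$$

At $\theta=\theta(y)$ we have $E=0$. We also have $\sum_iu_i\pi_j(\lambda_i)\pi_h(\lambda_i)=0$ for $j\ne h$, since $\pi_j\pi_h$ is $\pi$ times a polynomial of degree $q-2$. Let $Z$ be the diagonal matrix with positive entries $\sum_iu_i\pi_j(\lambda_i)^2$. Using

$$\frac{\partial v_i}{\partial\theta_h}=2m_h\Big(\frac1{\theta_h-\lambda_i}-\frac1{\theta_h}\Big),$$

we find that at $\theta=\theta(y)$,

$$E_\theta=-Z,\qquad E_y\,v'=-2Z\,\mathrm{diag}(m_j). \tag{3.10}$$

Hence $\theta'=Z^{-1}E_y$, and $\det F'=\det(I_q+\theta'v')=\prod_j(1-2m_j)$. This is an odd integer, so $|\det F'|\ge1$.

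A preimage $y$ of a point $\bar y$ is determined by $\theta=\theta(y)$, which solves $E(\bar y-v(\theta),\theta)=0$. By (3.10), the Jacobian matrix of this system at that solution is $Z\,\mathrm{diag}(2m_j-1)$, which is nonsingular. Multiplying by $\prod_j\theta_j^{-2m_j}\prod_{i,j}(\theta_j-\lambda_i)^{2m_j}$ gives $q$ polynomial equations of degree at most $4nT$. By Bézout's theorem, they have at most $(4nT)^q$ nonsingular solutions. The volume bound follows by change of variables. ∎

**Theorem 3.2.** *Let $p\ge1$, $n>p+16$ and $K=\exp(2^n)$. For all $\beta\in[0,\frac12]^n$ outside a set of relative volume at most $e^{-n}$, every undelayed Ritz sequence of order $p$ satisfying (3.3) needs more than $2^{n/(32p)}$ steps to reach $\|g_k\|\le\varepsilon\|g_1\|$ on problem (3.2). For every $\beta\in[0,\frac12]^n$, Algorithm 2.1 needs $O(n^9)$ steps in expectation.*

*Proof.* We have $\ln\lambda_n\le4^n$ and $\ln(3\kappa/\varepsilon)\le3\cdot4^n$, so the last assertion follows from Theorem 2.1.

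Put $Y=(4p+6)T4^n$. Let $B$ be the set of $y\in[-Y,Y]^n$ for which (3.7) fails. Suppose that a successful undelayed sequence exists. By Lemma 3.2, one of its cycles starts at an irregular gradient $g_k$ with $k\le\tau$. Take the first such cycle. Lemma 3.1 applies to all earlier cycles. So their maps $F$ are defined, and (3.4) and (3.8) give $|\ln w_{k,i}|\le Y$. Thus some composition of at most $T$ cycle maps, possibly empty, sends the initial $y$ into $B$.

We now bound the volume of $B$. For fixed $l,s,q$, the quantity $Q_0=P(\lambda_l)$ is affine in each weight. If (3.7) fails, then $|Q_0|<2^nK^{-1}|P_S(\lambda_l)|$ for some $S=\{i_1,\dots,i_q\}$. Define $Q_j=\partial Q_{j-1}/\partial y_{i_j}$, so that $Q_q=P_S(\lambda_l)$. For some $j$ we must have

$$|Q_{j-1}|<\eta|Q_j|,\qquad\text{where }\eta=(2^n/K)^{1/p}\le\tfrac12 .$$

With the other variables fixed, this inequality reads $|1+\zeta e^{-y_{i_j}}|<\eta$ for a constant $\zeta$. It confines $y_{i_j}$ to an interval of length at most $4\eta$. Summing over $l,s,q,S,j$ gives

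$$\mathrm{vol}\,B\le8p^2n2^n\eta\,(2Y)^{n-1}.$$

A step is described by $s$, $q$, the rank of its zero, and whether it opens a cycle. So there are at most $(5p^2)^T$ compositions. By Lemma 3.3, the exceptional initial points $y$ lie in a set of volume at most

$$(5p^2)^T(4nT)^{pT}\,\mathrm{vol}\,B\le\exp(4n^2T-2^n/n)\le e^{-n}.$$

Here we used $p<n$, $n\ge18$ and $T\le2^{n/32}$. The initial points fill a cube of side $\frac12\ln K\ge1$, and this proves the theorem. ∎

## 4. Discussion

The two formulae of Yuan's method give a near substitute for finite termination in every dimension. The iteration count is polynomial in $n$, and it depends on the condition number and the tolerance only through an iterated logarithm. The Yuan stepsize is used precisely in the balanced situations where repeating the Cauchy stepsize can stall. The lower bounds explain why $f$ has to be allowed to increase. Within the initial level set, a component belonging to a large eigenvalue cannot dominate enough to give a very accurate Ritz value. By Theorem 3.1, a monotone Ritz sequence of polynomial length on those problems would need order $p=\Omega(n/\ln n)$.

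The results have several limitations. Algorithm 2.1 may produce enormous intermediate gradients. We have not tested it numerically, and we claim nothing about it in floating point arithmetic. The exponents in (2.8) are unlikely to be sharp. The lower bounds use extremely large condition numbers, so they do not exclude a monotone bound polynomial in $n$ and $\ln\kappa$. They also do not cover stepsizes that are not reciprocal Ritz values, such as relaxed Cauchy steps or the variant of (1.3) in Dai and Yuan (2005).

It would be interesting to make $K$ explicit for delayed sequences. Another question is whether a simple monotone formula outside the Ritz class can satisfy a bound like (2.8).
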